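# The worst-case ratio of dual-feasible bounds for non-oriented bin packing in high dimension

Claude

*Autonomous unpublished manuscript*

A lower bound for non-oriented bin packing in a cube is obtained by copying each item in every orientation and applying dual-feasible functions. We ask how far this bound can be from the optimum when the functions are chosen optimally. For integer data, a bin of side $C\ge d^{\ln d}$ and large dimension $d$, we show that the worst-case ratio is $\exp(\Theta(\min\{d,\sqrt{d\ln C}\}))$. For general $C$, the ratio is subexponential in $d$ if and only if the data have $o(d)$ bits. When rotations are forbidden, it is exponential already for a constant $C$.

**Keywords:** non-oriented bin-packing problem, lower bounds, dual-feasible functions, worst-case analysis

## 1. Introduction

In the $d$-dimensional bin-packing problem ($dBP$), boxes have to be placed without overlap, parallel to the axes, in as few identical bins as possible. Here the bin is the cube $[0,C]^d$, where $d,C\ge2$ are integers. An instance $I$ is a non-empty list of items $a=(a_1,\dots,a_d)\in\{1,\dots,C\}^d$. In the non-oriented problem ($dBP|R$) the sides of an item may be permuted, and $OPT(I)$ denotes the optimal number of bins. In the oriented problem ($dBP|O$) they may not.

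Clautiaux, Jouglet and El Hayek [4] derive bounds for $2BP|R$ from an oriented instance that contains each item in both orientations, to which they apply *dual-feasible functions* (DFF). They point out that six copies would serve in dimension three. In dimension $d$ their scheme uses $d!$ copies. Let $L(I)$ be the best value that it can give, and let
$$\rho(d,C)=\sup_I \frac{OPT(I)}{\lceil L(I)\rceil}.$$
This ratio measures the error that no choice of functions can remove. To our knowledge it has not been studied, and the estimates that follow from the literature are exponential in $d$.

We show that the answer depends on the number of bits of the data. For all $d$ and $C$,
$$\ln\rho(d,C)=O\Big(\min\Big\{d,\sqrt{d(\ln C+\ln^2d)}\Big\}\Big).$$
The packing that proves this can be built online. Conversely, there is an absolute constant $c_0$ such that, for $d\ge c_0$ and $C\ge d^{c_0}$,
$$\ln\rho(d,C)=\Omega\big(\min\{d,\sqrt{d\ln C}\}\big).$$
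The two estimates match for large $d$ and $C\ge d^{\ln d}$. The second also holds for data-dependent functions. It rests on a new bound, in which each item chooses its own DFF.

Section 2 recalls earlier work. The upper estimate is proved in Section 3, and the new bound in Section 4. Section 5 contains the worst-case instances and the comparison with $dBP|O$. All implied constants are absolute.

## 2. Literature review

### 2.1. Lower bounds for $dBP|O$

A *pattern* is a multiset of positive integers, called pieces, whose sum is at most $C$.

**Definition 2.1.** *A DFF is a function $f:\{0,\dots,C\}\to[0,1]$ such that $f(0)=0$ and $\sum_{x\in P}f(x)\le1$ for every pattern $P$.*

The function $x/C$ is a DFF, and so is any convex combination of DFF. Replacing $f(x)$ by the largest value of a pattern of length at most $x$ gives a DFF that dominates $f$ and is non-decreasing and superadditive. These two properties may therefore be assumed when maximizing.

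Fekete and Schepers [8] show that, for any DFF $f_1,\dots,f_d$, an oriented instance needs at least $\sum_a\prod_kf_k(a_k)$ bins. Their *conservative scales*, like the data-dependent DFF of [3], only have to be feasible for the instance at hand. Caprara and Monaci [2] compute the best functions for $d=2$. Dominance relations between two-dimensional bounds are studied in [13].

### 2.2. Lower bounds for $dBP|R$

Let $\widehat I$ contain the $d!$ orientations of each item of $I$. Applying every permutation of the axes to an optimal solution packs $\widehat I$ into $d!\,OPT(I)$ bins. This is the argument of [4]. Hence $OPT(I)\ge\lceil L(I)\rceil$, where
$$L(I)=\max_{f_1,\dots,f_d}\ \sum_{a\in I}\frac1{d!}\sum_{\pi}\prod_{k=1}^df_k(a_{\pi(k)}).$$
We write $f[a]=\prod_jf(a_j)$ and $w(a)=\max_ff[a]$. Note that $L(I)\ge\sum_{a\in I}f[a]$ for every DFF $f$, and that $w$ is non-decreasing in each side.

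### 2.3. Worst-case results

The closest results concern harmonic algorithms. Caprara [1] obtains the asymptotic approximation ratio $T_\infty^{d-1}+\varepsilon$ for $dBP|O$, where $T_\infty\approx1.691$. Sharma [14] extends it to rotations. Theorem 3 of [14] implies $OPT(I)<T_k^dL(I)+k^d$ for every $k\ge3$, where $T_k$ decreases to $T_\infty$. These guarantees do not depend on $C$, but they are exponential in $d$.

When all items are cubes, the best ratio of a bounded-space online algorithm is $\Theta(d/\ln d)$ [7, 11]. That analysis, like ours, weighs an item by how badly it packs on its own.

We use one standard inequality [5, Chapter 11]. For positive integers $n_1,\dots,n_q$ with sum $d$,
$$\beta(n):=\frac{d!}{\prod_in_i!}\prod_i\Big(\frac{n_i}d\Big)^{n_i}\ge(d+1)^{-q}.\tag{1}$$

## 3. An upper estimate of the ratio

Let $\ell=\ln C+\ln^2d$.

**Theorem 3.1.** *Every instance $I$ of $dBP|R$ can be packed into $\exp(O(\min\{d,\sqrt{d\ell}\}))\,\lceil L(I)\rceil$ bins. Given $d$ and $C$, the packing can be built online.*

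The proof divides the items into few classes. Each class is packed in a grid, and a single DFF certifies that this grid is good.

### 3.1. Packing copies of one box

The first lemma is a case of the entropy duality for antiblocking polytopes [6].

**Lemma 3.1.** *For every box $a$ there is a random non-empty pattern, whose pieces carry labels $j\in\{1,\dots,d\}$ and have the corresponding lengths $a_j$, with the following property. If $\alpha_j$ is the expected number of pieces with label $j$, then $\prod_j(d\alpha_j)\ge1/w(a)$. Consequently, for every box $b$ and every DFF $g$,*
$$g[b]\le w(a)\Big(\sum_j\alpha_jg(b_j)\Big)^d.\tag{2}$$

*Proof.* Consider the vectors $p\in\mathbb Z_{\ge0}^d$ with $\sum_jp_ja_j\le C$. Let $\alpha$ maximize $\prod_j\alpha_j$ over their convex hull. Then $\alpha$ is positive, and it is a convex combination of non-zero vectors $p$. This defines the random pattern.

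By first-order optimality, $\sum_jp_j/\alpha_j\le d$ for every $p$. So $f(x)=\max\{1/(d\alpha_j):a_j=x\}$, with $f=0$ on the other lengths, is a DFF. Thus $w(a)\ge\prod_j1/(d\alpha_j)$. Inequality (2) follows from the AM–GM inequality for the numbers $d\alpha_jg(b_j)$. □

**Lemma 3.2.** *If a box $b$ has at most $q$ distinct side lengths, one bin holds at least $(d+1)^{-q}/w(b)$ rotated copies of $b$.*

*Proof.* Cut each axis independently according to the random pattern of Lemma 3.1 for $b$. Let $J_i$ be the set of sides having the $i$-th length, and let $n_i=|J_i|$. The expected number of cells of the grid that are rotations of $b$ is
$$\frac{d!}{\prod_in_i!}\prod_i\Big(\sum_{j\in J_i}\alpha_j\Big)^{n_i}\ge\beta(n)\prod_j(d\alpha_j),$$
by AM–GM. Now apply (1). □

Small sides will be handled by repeated halving, as in [7]. For $k\in\mathbb Z_{\ge0}^d$, a *part of type $k$* of $b$ is a box with sides $2^{-k_j}b_j$. Its relative volume is $2^{-|k|}$, where $|k|=\sum_jk_j$.

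**Lemma 3.3.** *Consider a list of parts of $b$ with total relative volume $V$, whose types vanish outside a common set of $r$ coordinates. It can be packed online into at most $V+2^r$ copies of $b$.*

*Proof.* Keep a stock of free parts. To serve type $k$, take from the stock a part of type $k'\le k$ with $|k'|$ maximum. If there is none, open a new copy of $b$. Halve repeatedly until type $k$ is reached, and put the unused halves in the stock.

These halves have distinct types, and none of these types was in the stock, by the choice of $k'$. So the stock holds at most one part of each type. Its relative volume is at most $\sum_k2^{-|k|}=2^r$. □

### 3.2. Rounding the large sides

In this subsection $\ln C\le d$, $N$ is an integer with $4\le N\le\sqrt d$, and $\eta=1/N$. A length is *large* if it exceeds $\eta C$.

Recording a length exactly multiplies the number of classes by about $C$. We therefore record only a set $E$ of $O(N)$ lengths, and round every other length with an error proportional to its distance from $E$. For a finite set $E\subset[0,C]$ containing $0$ and $C$, and an integer length $x$, let
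$$x^E=\lfloor x+\eta\operatorname{dist}(x,E)\rfloor .$$
Then $x\le x^E\le C$, and $x^E$ is non-decreasing in $x$. The next lemma says that one piece of a pattern can pay for the rounding of all the others.

**Lemma 3.4.** *Let $g$ be a non-decreasing DFF, $P$ a non-empty pattern of large lengths, and $x$ a piece of $P$ farthest from $E$. If $x\in E$, then $y^E=y$ for all $y\in P$. Otherwise, let $e<x<e'$ be the neighbours of $x$ in $E$. Then $x^E<e'$ and*
$$\sum_{y\in P}g(y^E)\le1+g(x^E)-g(\lfloor e\rfloor).$$

*Proof.* The first case is clear. In the second, $x^E\le x+\eta(e'-x)<e'$. The pattern has fewer than $N$ pieces, so the pieces other than $x$ grow by at most $\operatorname{dist}(x,E)\le x-e$ in total. Replacing $x$ by $\lfloor e\rfloor$, and every other piece $y$ by $y^E$, therefore gives a total length of at most $C$. □

**Proposition 3.1.** *Let $q=\lceil N\ln N\rceil$. There is a family $\mathcal F$ of $\exp(O(N\ell))$ pairs $(b,\varphi)$, where $b$ is a box with at most $q$ distinct side lengths and $\varphi$ is a DFF, with the following property. For every box with large sides $a_1\ge\dots\ge a_d$, some pair satisfies*
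$$a_j\le b_j\ \text{ for all }j,\qquad w(b)\le e^{O(d/N)}\varphi[a].$$

*Proof.* We construct a pair from $a$ and count the possible outcomes.

*Step 1: choosing $E$.* Take the random pattern $P$ of Lemma 3.1. A *rule* assigns to each possible value of $P$ a probability distribution on its pieces. It thus selects a random length $X$. We claim that there are a rule and real numbers $0=e_0\le e_1\le\dots\le e_N=C$ such that:

1. the rule only selects pieces farthest from $E_0=\{e_0,\dots,e_N\}$;
2. $\Pr(X<e_k)\le k/N\le\Pr(X\le e_k)$ for $0<k<N$.

The pairs formed by a rule and an ordered vector $(e_k)$ make up a polytope. Map each pair to the set of all pairs whose rule satisfies condition 1 for the old vector, and whose vector satisfies condition 2 for the old rule. These sets are non-empty and convex. The graph of the map is closed, because distances are continuous, $\Pr(X<e)$ is jointly lower semicontinuous, and $\Pr(X\le e)$ is jointly upper semicontinuous. By Kakutani's theorem [10], a map with these properties has a fixed point. This proves the claim.

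By condition 2, $X$ lies in each open interval $(e_k,e_{k+1})$ with probability at most $\eta$. Taking expectations in Lemma 3.4 gives, for every non-decreasing DFF $g$,
$$\sum_j\alpha_jg(a_j^{E_0})\le1+\eta\sum_k\big(g(\lfloor e_{k+1}\rfloor)-g(\lfloor e_k\rfloor)\big)\le1+\eta.$$

Let $f$ be a non-decreasing DFF with $f[a]=w(a)$. Let $E$ consist of all the integers $\lfloor e_k\rfloor$ and $\lceil e_k\rceil$, together with the least $x$ such that $f(x)\ge k\eta$, for each $k=1,\dots,N$ for which it exists. Then $|E|\le3N$, so there are at most $(C+1)^{3N}$ possible sets $E$. Since $x^E\le x^{E_0}$ for every integer $x$, inequality (2) gives
$$w(a_1^E,\dots,a_d^E)\le(1+\eta)^dw(a).\tag{3}$$

*Step 2: blocks.* Let $y_1$ be the least large length, and let $y_{i+1}=y_i^E+1$ until $C$ is covered. The *blocks* $[y_i,y_i^E]$ partition the large lengths. If $\bar x$ is the right end of the block of $x$, then $x\le\bar x\le x^E$.

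At most $|E|$ of the $y_i$ lie in $E$. Those whose distance from $E$ is in $[2^u,2^{u+1})$ are more than $\eta2^u$ apart, so there are at most $|E|(4N+1)$ of them. The number of blocks is therefore $B=O(N^2\ln C)=O(d^2)$.

*Step 3: the box.* We apply linear grouping [9] to the sides of $a$. Cut $\bar a_1\ge\dots\ge\bar a_d$ into consecutive groups of $s=\lceil d/q\rceil$ sides, the last one possibly shorter. Raise each side to the largest of its group, and call the result $b$. Given $E$, there are at most $B^q$ possible boxes. Moreover $a_j\le b_j$ and $b_{j+s}\le\bar a_j$.

For a non-decreasing DFF $g$, let $g'(x)=(1-\eta)g(x)+\eta x/C$. On large lengths, $g'$ takes values in $[\eta^2,1]$. Hence
$$(1-\eta)^dg[b]\le g'[b]\le\prod_{j\le d-s}g'(\bar a_j)\le N^{2s}w(\bar a).$$
Since $s\ln N=O(d/N)$, inequality (3) gives $w(b)\le e^{O(d/N)}w(a)$.

*Step 4: the function.* Apply Lemma 3.4 to $f$ and $E$. The interval $(e,x^E]$ contains no point of $E$, so $f(x^E)-f(e)<\eta$. It follows that the function $f_1$, equal to $f(\bar x)/(1+\eta)$ on large lengths and to $0$ elsewhere, is a DFF.

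Round the values of $f_1$ below $\eta^2$ to $0$, and round the others down to integer powers of $1+\eta$. The resulting DFF $f_2$ is non-decreasing and constant on blocks. Its values lie in a fixed set of size $O(N\ln N)$. Given $E$, there are $(B+1)^{O(N\ln N)}$ such functions.

Let $\varphi(x)=(1-\eta)f_2(x)+\eta x/C$. On large lengths $\varphi\ge\eta^2$, and therefore $\varphi\ge(1-\eta)(1+\eta)^{-2}f$. Thus $w(a)\le e^{O(d/N)}\varphi[a]$.

The logarithm of the number of outcomes is $O(N\ln C+N\ln N\ln d)=O(N\ell)$. □

### 3.3. Proof of Theorem 3.1

Every item fits in a part of the bin of at most $2^d$ times its own volume. By Lemma 3.3, $2^d(L(I)+1)$ bins always suffice. We may therefore assume $d\ge16\ell$, and apply Proposition 3.1 with $N=\lfloor\sqrt{d/\ell}\rfloor$.

For a length $x$, let $x^*$ be the first large number among $x,2x,4x,\dots$ If $x$ is not large, then $x^*\le2\eta C\le C/2$. Rotate each item $a$ so that $a_1^*\ge\dots\ge a_d^*$, and write $a_j^*=2^{k_j(a)}a_j$. The *class* of $a$ is a pair $(b,\varphi)\in\mathcal F$ given by Proposition 3.1 for $a^*$. The item fits in a part of type $k(a)$ of $b$.

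Each class is packed in its own bins, using Lemmas 3.2 and 3.3. This can be done online. Fix a non-empty class. Let $r$ be the largest number of sides of length at most $C/2$ in one of its boxes $a^*$. All its types vanish outside the last $r$ coordinates, so the class uses at most
$$1+(d+1)^qw(b)\Big(2^r+\sum_a2^{-|k(a)|}\Big)\tag{4}$$
bins. A DFF is at most $1/2$ on lengths up to $C/2$. So some item of the class has $\varphi[a^*]\le2^{-r}$, which gives $2^rw(b)\le e^{O(d/N)}$.

Now let $\psi(x)=\varphi(x^*)x/x^*$ and $\psi(0)=0$. We claim that $\psi/(1+4\eta)$ is a DFF. Take a pattern whose non-large pieces have total length $S>0$. Let $y$ maximize $\sigma=\varphi(y)/y$ over $1\le y\le2\eta C$. Since $\lfloor C/y\rfloor\varphi(y)\le1$, we have $\sigma\le2/C$. The non-large pieces have $\psi$-value at most $\sigma S$. Replace them by $\lfloor S/y\rfloor$ copies of $y$, whose $\varphi$-value is at least $\sigma S-4\eta$. The result is a pattern, and $\psi=\varphi$ on large lengths, so the claim follows.

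As $2^{-|k(a)|}\varphi[a^*]=\psi[a]$, we obtain
$$w(b)\sum_a2^{-|k(a)|}\le e^{O(d/N)}\sum_a\psi[a]\le e^{O(d/N)}L(I).$$
Summing (4) over $\mathcal F$ gives at most $\exp(O(N\ell+d/N))\lceil L(I)\rceil$ bins, and $N\ell+d/N=O(\sqrt{d\ell})$. □

## 4. A new lower bound for $dBP|R$

In $L(I)$, all items share the same functions. We now show that each item may choose its own, at a moderate price, provided that its modified sides are not small. Averaging over randomly rounded monotone functions is an idea from online prediction; see [12].

Rounding all coordinates down preserves feasibility. We may thus assume that a placed item is a union of unit cells, which we index by $\{1,\dots,C\}^d$.

**Theorem 4.1.** *Let $r\ge8$ be an integer. There is a probability measure $\nu$ on the cells with the following property. If $f$ is a DFF and $f(a_j)\ge1/4$ for all $j$, then every placement of $a$, in any orientation, has measure at least $C^{-r}e^{-4d/r^2}f[a]$. In particular, if each item $a\in I$ has such a function $f_a$, then*
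$$OPT(I)\ge C^{-r}e^{-4d/r^2}\sum_{a\in I}f_a[a].$$

*Proof.* For $z\in\{1,\dots,C\}^r$, let $\nu_z$ give mass $1/r$ to each entry of $z$. Let $\nu$ be the average of the $C^r$ product measures $\nu_z^{\otimes d}$.

We may assume that $f$ is non-decreasing and superadditive, with $f(C)=1$. Draw $\theta$ uniformly from $(0,1)$. Let $z_i$ be the least integer with $f(z_i)\ge(i-\theta)/r$.

Suppose that side $j$ occupies $J_j=\{u+1,\dots,u+a_j\}$. Let $m_j=f(u+a_j)-f(u)$, so that $m_j\ge f(a_j)\ge1/4$. The number of entries of $z$ in $J_j$ is $\lfloor rm_j\rfloor$ or $\lceil rm_j\rceil$, and its mean is $rm_j$. Hence $\xi_j=\nu_z(J_j)/m_j-1$ satisfies
$$\mathbb E\xi_j=0,\qquad|\xi_j|\le4/r\le1/2,\qquad\mathbb E\xi_j^2\le4/r^2.$$
Since $\ln(1+\xi)\ge\xi-\xi^2$ for $|\xi|\le1/2$, we get $\mathbb E\ln\prod_j\nu_z(J_j)\ge\ln f[a]-4d/r^2$. Some $z$ attains at least this value, and it has weight $C^{-r}$ in $\nu$.

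Finally, the items of one bin are disjoint, so their measures sum to at most $1$. □

## 5. Worst-case instances

**Theorem 5.1.** *There are absolute constants $c,c_0>0$ such that, for $d\ge c_0$ and $C\ge d^{c_0}$, there are instances of $dBP|R$ with arbitrarily large $L(I)$ and*
$$OPT(I)\ge\exp\big(c\min\{d,\sqrt{d\ln C}\}\big)\,\lceil L(I)\rceil .$$

Each item below has many pairs of sides that exceed the bin side by exactly one unit. A DFF gives the item its full value only if it jumps at many of the corresponding lengths. These lengths vary from item to item, and a bounded monotone function cannot jump at all of them.

### 5.1. The items

Let $h$ and $\kappa$ be positive integers with $64h\kappa^2\le d\le2^h$. Put
$$M=16\kappa,\qquad m=2^{25h},\qquad U=8m.$$
We first work with a bin of side $C_1=MU$. For $t\in\{1,\dots,m\}^{2\kappa}$, consider the following list of $10\kappa$ pieces, where $i=1,\dots,2\kappa$. The length of a piece is $U$ times its *rank*, plus its *offset*.

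| Piece | Rank | Offset |
|---|---|---|
| $S_i$ | $8\kappa+i$ | $t_i$ |
| $S_i'$ | $8\kappa-i$ | $1-t_i$ |
| $T_i$ | $8\kappa-i-1$ | $2m$ |
| $T_i'$ | $4\kappa+i-1$ | $2m$ |
| $Q$ ($\kappa$ copies) | $4\kappa$ | $2m$ |
| $Q'$ ($\kappa$ copies) | $4\kappa+1$ | $2m$ |

The length of a piece determines its rank. All ranks are at least $M/4$, and their sum is $\kappa(4M-3)$.

**Lemma 5.1.** *(a) A pattern made of lengths of this list, with repetitions allowed, has total rank at most $M-1$.*

*(b) Let $G$ be any set of $\kappa$ indices $i$. If $S_i$ is shortened by one unit for each $i\in G$, the list can be divided into $4\kappa$ patterns.*

*Proof.* (a) Three pieces of the form $S_i'$ have total length at least $18\kappa U-3m>C_1$. So a pattern contains at most two of them, and its negative offsets sum to more than $-2m$. This excludes a total rank above $M$.

If the total rank is $M$, the total offset is at most $0$, so no piece has offset $2m$. All ranks then lie in $[6\kappa,10\kappa]$, and the pattern must be $\{S_i,S_i'\}$ for some $i$. But this pair has length $C_1+1$.

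(b) For $i\in G$, use $\{S_i,S_i'\}$ and $\{T_i,T_i',Q'\}$. For $i\notin G$, use $\{S_i,T_i\}$ and $\{S_i',T_i',Q\}$. The first of these four sets now has length $C_1$. The other three have rank $M-1$ and offset at most $6m\le U$. □

Let $x_p$ and $\gamma_p$ be the length and the rank of piece $p$. The item $a(t)$ has $n_p=h\gamma_p$ sides of length $x_p$ for each $p$. This gives $d'=h\kappa(4M-3)\le d$ sides. The remaining $d-d'$ sides have length $C_1$. The instance $I_1$ contains one item $a(t)$ for each $t$.

Let $f_t(x_p)=\gamma_p/(M-1)$, $f_t(C_1)=1$, and $f_t=0$ elsewhere. By Lemma 5.1(a), $f_t$ is a DFF. It is at least $1/4$ on the sides of $a(t)$, and
$$W:=f_t[a(t)]=\prod_p\Big(\frac{\gamma_p}{M-1}\Big)^{n_p}$$
does not depend on $t$. We now show that functions shared by all items fall far short of $W$.

**Lemma 5.2.** $L(I_1)\le2e^\kappa(d+1)^{11\kappa}e^{-h\kappa}\,W\,|I_1|$.

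*Proof.* Fix non-decreasing DFF $f_1,\dots,f_d$, and let $g$ be their average. Let $\Phi(t)$ be the contribution of $a(t)$ to the sum that defines $L$.

Group the sides of $a(t)$ by pieces, and put $y_p=\gamma_p/(M-3/4)$. If $d'<d$, the sides of length $C_1$ form one more group, with $n_p=d-d'$ and $y_p=1$. There are at most $11\kappa$ groups, and
$$Y:=\prod_py_p^{n_p}=W\Big(1-\frac1{4M-3}\Big)^{d'}\le We^{-h\kappa}.$$
Expand the product below, and keep the terms in which each group $p$ is chosen exactly $n_p$ times. Together with AM–GM, this gives
$$\frac{\beta(n)\Phi(t)}Y\le\prod_{k=1}^d\Big(\sum_p\frac{n_p}d\,\frac{f_k(x_p)}{y_p}\Big)\le\Big(\sum_p\frac{n_p}d\,\frac{g(x_p)}{y_p}\Big)^d.$$

Let $\Delta_i=g(x_{S_i})-g(x_{S_i}-1)$. By Lemma 5.1(b), for any set $G$ of $\kappa$ indices,
$$\sum_pn_p\frac{g(x_p)}{y_p}\le d-d'+h\Big(M-\frac34\Big)\Big(4\kappa+\sum_{i\in G}\Delta_i\Big)\le d+hM\sum_{i\in G}\Delta_i.$$
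Using (1), we obtain
$$\Phi(t)\le(d+1)^{11\kappa}\,We^{-h\kappa}\,Z(t),\qquad Z(t)=\min_G\exp\Big(hM\sum_{i\in G}\Delta_i\Big).$$

Draw $t$ uniformly. Each $\Delta_i$ depends only on $t_i$, and its $m$ values sum to at most $1$. So the events $\Delta_i>1/(hM)$ are independent, each of probability at most $hM/m$. If at most $\kappa$ of them occur, then $Z\le e^\kappa$. The opposite case has probability at most $(4hM/m)^\kappa$. In that case we still have $Z\le e^{hM}=e^{16h\kappa}$, because $\sum_i\Delta_i\le1$.

Since $4hM\le d\le2^h$ and $e^{16}<2^{24}$, it follows that
$$\mathbb EZ\le e^\kappa+(4hMe^{16h}/m)^\kappa\le2e^\kappa.\qquad\square$$

### 5.2. Proof of Theorem 5.1

Let $K\ge37$ be a large constant, and take
$$h=\lfloor\min\{d,\ln C\}/K\rfloor,\qquad\kappa=\big\lfloor\sqrt{d/(64h)}\big\rfloor,\qquad r=\lceil\kappa^{2/3}\rceil .$$
If $c_0$ is large enough in terms of $K$, then $h\ge50\ln(d+1)$. We have $\kappa\ge\lfloor\sqrt K/8\rfloor$ and $64h\kappa^2\le d\le256h\kappa^2$. The construction of Section 5.1 therefore applies, with $C_1\le2^{26h}$, and Lemma 5.2 gives
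$$L(I_1)\le e^{-3h\kappa/4}W|I_1|.\tag{5}$$

For $K$ large enough, $r\ge8$ and
$$r\ln C_1+4d/r^2\le1100\,h\kappa^{2/3}\le h\kappa/4.$$
By Theorem 4.1, every placed item has measure at least
$$\omega:=e^{-h\kappa/4}W.\tag{6}$$
Thus $OPT(I)\ge e^{h\kappa/2}L(I)$ whenever $I$ consists of copies of $I_1$.

It remains to pass from $C_1$ to $C$. Multiply all sides by $\lambda=\lfloor C/C_1\rfloor$. Since $C_1^2\le e^{37h}\le C$, we have $\lambda\ge C_1$, and so $\lfloor C/\lambda\rfloor=C_1$. Rounding coordinates down to multiples of $\lambda$ shows that $OPT$ is unchanged. If $f$ is a DFF for $C$, then $f(\lambda x)$ is a DFF for $C_1$, so $L$ does not increase.

With enough copies, $L(I)$ is as large as we wish and $\lceil L(I)\rceil\le2L(I)$. The ratio is then at least $e^{h\kappa/2}/2\ge e^{h\kappa/4}$, and $h\kappa\ge\sqrt{dh}/16$. □

### 5.3. Consequences

Theorems 3.1 and 5.1 together answer our question.

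**Corollary 5.1.** *For all sufficiently large $d$ and all $C\ge d^{\ln d}$,*
$$\ln\rho(d,C)=\Theta\big(\min\{d,\sqrt{d\ln C}\}\big).$$
*For an arbitrary sequence $C=C(d)$, we have $\ln\rho(d,C)=o(d)$ if and only if $\ln C=o(d)$.*

We next consider data-dependent functions. For each axis $k$, give each copy in $\widehat I$ a modified size $v_k\ge0$. We require only that the $v_k$ sum to at most $1$ over any set of copies of distinct items whose $k$-th sides form a pattern. This covers conservative scales, as well as the refinement in [4] that keeps the copies of one item apart. Let $L^{DD}(I)$ be the largest total modified volume, divided by $d!$.

**Proposition 5.1.** *We have $L^{DD}(I)\le L(I)+dC^2$. Hence Theorem 5.1 also holds for $L^{DD}$.*

*Proof.* For each axis $k$ and length $x$, consider the items that have a side $x$. Sort them in decreasing order of the largest $v_k$ among their copies with $k$-th side $x$. Mark the first $C$ items, or all of them if there are fewer. Let $f_k(x)$ be the $C$-th value, or $0$ if it does not exist.

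A pattern has at most $C$ pieces. Its pieces with $f_k>0$ can therefore be represented by copies of distinct marked items with $v_k\ge f_k$. So $f_k$ is a DFF.

All copies of the items that are never marked satisfy $v_k\le f_k$ on every axis. These items contribute at most $L(I)$. At most $dC^2$ items are marked, and each contributes at most $1$. Finally, in the proof of Theorem 5.1, $\lceil L^{DD}(I)\rceil\le2L(I)$ once there are enough copies. □

The last result shows that rotations are essential in Theorem 3.1.

**Proposition 5.2.** *There are absolute constants $d_1$ and $C_1$ with the following property. For every $d\ge d_1$, there are arbitrarily large instances of $dBP|O$ with bin side $C_1$ that need at least $2^{\lfloor d/d_1\rfloor}\max_{f_1,\dots,f_d}\sum_a\prod_kf_k(a_k)$ bins.*

*Proof.* Fix one instance $I_1$ from Section 5.2, of dimension $d_1$ and bin side $C_1$. By (5) and (6), every placed item of $\widehat I_1$ has $\nu$-measure at least $\omega$, whereas any DFF give an average modified volume of at most $\omega/2$.

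Let $u=\lfloor d/d_1\rfloor$. Take all Cartesian products of $u$ items of $\widehat I_1$, completed by sides of length $C_1$, and repeat this list any number of times. On the first $ud_1$ axes, the items of one bin have disjoint projections, each of $\nu^{\otimes u}$-measure at least $\omega^u$. The average modified volume factorizes, so it is at most $(\omega/2)^u$. □

## 6. Concluding remarks

With $o(d)$-bit data, the scheme of [4] is within a subexponential factor of the optimum, although the same functions can be exponentially wrong for oriented items. In our instances the loss comes from sharing the functions between items. It is not caused by copying the items, since the measure of Theorem 4.1 applies to $\widehat I$ as well.

The results have three limits. For $d^{c_0}\le C<d^{\ln d}$, our estimates of $\ln\rho$ differ by a factor of up to $O(\sqrt{\ln d})$, and for smaller $C$ we give only the upper estimate. We make no claim about the running time of the online packing. Finally, the constants are large, so the exact ratios in dimensions two and three are not determined here.
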